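# The Limits of Active Learning on Convex Classes with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner chooses each query after seeing the earlier labels, whereas a non-adaptive learner fixes a randomized design in advance. We determine the largest possible gap between the two when the unknown function lies in a bounded convex class, labels carry Gaussian noise, and the target is a linear image of the function. Suppose that $n$ adaptive labels reach a given accuracy. At a fixed noise level, the number of non-adaptive labels needed to match that accuracy up to a constant factor is, in the worst case, of order $n$ for scalar targets, $n^{3/2}$ for balls of reproducing kernel Hilbert spaces, and $n^2$ for symmetric convex classes. It is $e^{\Theta(n)}$ for general convex classes. The upper and lower bounds match without logarithmic factors. For scalar targets we also obtain the sharp dependence on the noise level. The main upper bound converts an adaptive learner into a fixed surrogate with an importance-weighted residual correction. It shows that, on a symmetric class, the factor saved by adaptivity is at most proportional to one plus the information that $n$ labels can carry.

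*Keywords:* Active learning; Adaptivity gap; Experimental design; Residual correction; Kernel methods.

## 1 Introduction

Labels are often the most expensive input to a learning procedure. Active learning tries to reduce this cost by letting earlier labels guide later queries. It also forces labels to be collected in sequence, while a design chosen in advance can be labeled in parallel. It is therefore useful to know how much can be lost by giving up adaptivity.

For exact observations, this question is known as the *adaption problem* (Novak, 1996). On a symmetric convex class, deterministic adaptivity reduces the error for a linear target by a factor of at most two (Gal and Micchelli, 1980). Randomized adaptivity can gain a power of the budget (Heinrich, 2023, 2024; Kunsch and Wnuk, 2024). Krieg, Novak and Ullrich (2024, 2026) bound the gain when arbitrary linear functionals can be measured. Their 2024 paper classifies the gain by whether the class is a Hilbert ball, symmetric, or only convex. It singles out the corresponding question for function values as possibly its most interesting open problem.

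In learning problems the function values are also noisy, and bounds for exact observations no longer apply. Several particular cases are understood. Active sampling leaves the minimax rate on Hölder classes unchanged, but improves it for piecewise constant functions, which do not form a convex class (Castro, Willett and Nowak, 2005). For sparse vectors and arbitrary unit-norm measurements, the gain is at most logarithmic (Arias-Castro, Candès and Davenport, 2013). Davenport et al. (2016) study restricted families of measurements. Plaskota (1996) showed that an adaptive rule can far outperform deterministic designs by using the noise as a source of randomness. That advantage disappears once the design may itself be random. To our knowledge, the largest gap between adaptive and randomized non-adaptive learning with noise has not been determined for general convex classes.

Our estimators build on classical ideas. Correcting a surrogate with weighted residuals goes back to survey sampling and missing-data analysis (Cassel, Särndal and Wretman, 1976; Robins, Rotnitzky and Zhao, 1994). Obtaining the weights by duality from a two-point lower bound follows Donoho (1994) and Polyanskiy and Wu (2019), and the associated $\ell_1$ design goes back to Elfving (1952). Combining scalar estimates by minimum distance follows Yatracos (1985), Lugosi and Mendelson (2019), and Juditsky and Nemirovski (2020). Chen et al. (2024) place the sample complexity of convex interactive models between the maximum and the product of an exploration term and a covering term. Our main upper bound has a similar product form, but is attained without interaction.

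We ask the following question: *if $n$ adaptively chosen noisy labels suffice on a convex class, how many labels chosen in advance may be needed for comparable accuracy?* Table 1 gives the answer.

| Target | Kernel ball | Symmetric convex | Convex |
|---|---|---|---|
| Scalar | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| Euclidean norm | $\Theta(n)$ | $\Theta(n^2)$ | $e^{\Theta(n)}$ |
| Arbitrary norm | $\Theta(n^{3/2})$ | $\Theta(n^2)$ | $e^{\Theta(n)}$ |

*Table 1: Worst-case number of non-adaptive labels needed to match $n$ adaptive labels, at a fixed noise level and up to a constant factor in accuracy.*

Our contributions are as follows.

- For scalar targets and noise variance $\sigma^2$, adaptivity saves a factor of at most $O(1+\sigma^{-2})$ in labels. This order is attained.
- On symmetric classes, the saving for any target is bounded by the information capacity of $n$ labels. For a kernel ball, the capacity is bounded in terms of the usual maximal information gain. For classes with metric entropy of order $\delta^{-q}$, $q\ge1$, the sharp label exponent is $1+q/(q+2)$.
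- We give explicit problems attaining every entry of Table 1. The quadratic gap already occurs for ordinary regression in $L_2$.
- At equal budgets, the largest ratio of errors is $n^{1/4}$ on symmetric classes, up to a factor $\sqrt{\log n}$. It is $\Theta(\sqrt{n/\log n})$ on convex classes.

These results concern noisy labels and place no restriction on computation. We make no claim about exact function values.

Section 2 sets up the model and Section 3 constructs the non-adaptive learner. Section 4 states the upper bounds and Section 5 the matching examples. Section 6 discusses remaining questions. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Noisy Labels

Let $\mathcal X$ be a finite pool of query points. None of our upper bounds depends on its size. A *problem* consists of a nonempty compact convex class $F\subset[-1,1]^{\mathcal X}$ and a linear map $S$ from $\mathbb R^{\mathcal X}$ into a real normed space. The goal is to estimate $Sf$ for an unknown $f\in F$. Taking $S$ to be an average gives mean estimation. Taking $S$ to be the identity gives regression in any chosen norm.

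A query at $x\in\mathcal X$ returns
$$y=f(x)+\sigma\zeta,\qquad \zeta\sim N(0,1),$$
where $\sigma>0$ is known. Points may be queried repeatedly, with fresh noise each time. Throughout,
$$\kappa:=1+\sigma^{-2}.$$

We call $F$ *symmetric* if $F-f_0=f_0-F$ for some center $f_0$. We call it a *kernel ball* if
$$F=\{x\mapsto\langle\theta,\phi(x)\rangle:\|\theta\|_2\le1\},\qquad \|\phi(x)\|_2\le 1\ \text{ for all }x.$$
These are exactly the unit balls of reproducing kernel Hilbert spaces on $\mathcal X$ whose kernel is at most one on the diagonal. For a distribution $\xi$ on $\mathcal X$, write $\|h\|_\xi^2=\sum_x\xi(x)h(x)^2$.

### 2.2 Label Complexity

An *adaptive* learner with budget $n\ge1$ makes $n$ queries. Each query, and the final output $\hat s$, is a measurable function of a random seed and the earlier labels. The learner is *non-adaptive* if its queries depend on the seed alone. It has *accuracy* $\varepsilon>0$ if
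$$\mathbb P_f\big(\|\hat s-Sf\|\le\varepsilon\big)\ge0.9\qquad\text{for every }f\in F,$$
where $\mathbb P_f$ is the law of the seed and the labels.

Let $N_{\rm ad}(\varepsilon)$ and $N_{\rm non}(\varepsilon)$ be the smallest budgets that achieve accuracy $\varepsilon$. For a family of problems and $t\ge1$, define the *adaptivity gap*
$$G_t(n):=\sup\{N_{\rm non}(t\varepsilon):N_{\rm ad}(\varepsilon)\le n\},$$
where the supremum is over all problems in the family and all $\varepsilon>0$. We also write $e_{\rm ad}(n)$ and $e_{\rm non}(n)$ for the infimal accuracies at budget $n$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless subscripts indicate otherwise.

## 3 Non-Adaptive Learning by Residual Correction

Fix a problem with $N_{\rm ad}(\varepsilon)\le n$ and a surrogate $f_0\in F$. If $F$ is symmetric, take $f_0$ to be its center.

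### 3.1 Debiased Estimation of a Linear Functional

Let $\psi$ be a linear functional of norm at most one on the target space. The plug-in value $\psi(Sf_0)$ may be far from $\psi(Sf)$. To correct it, we draw $x$ from a design $\xi$, observe its label $y$, and form
$$Z_\psi:=\psi(Sf_0)+w_\psi(x)\{y-f_0(x)\}.\tag{1}$$
The existence of an adaptive learner guarantees a good design and good weights.

**Lemma 1 (Debiasing weights).** *For each such $\psi$, there are a design $\xi$ and a function $w_\psi$ such that, for every $f\in F$,*
$$|\mathbb E_f Z_\psi-\psi(Sf)|\le2\varepsilon,\qquad \operatorname{Var}_f(Z_\psi)\le16\kappa n\varepsilon^2.$$
*If $F$ is symmetric, one design works for all $\psi$. It is the expected query distribution of the adaptive learner when the true function is $f_0$.*

In the symmetric case, a single sample can therefore be reweighted to estimate every functional of the target. Without symmetry, different functionals may need different designs.

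### 3.2 Debiased Minimum-Distance Estimation

To estimate $Sf$ itself, we discretize $S(F)$ and estimate only the functionals that separate its grid points. The parameter $t\ge1$ trades accuracy for labels.

**Algorithm 1 (Debiased minimum-distance estimation).**

1. Choose a maximal set $s_1,\dots,s_M\in S(F)$ with pairwise distances greater than $2t\varepsilon$. If $M=1$, return $s_1$.
2. For each pair $j\ne l$, choose a unit functional $\psi$ with $\psi(s_j-s_l)=\|s_j-s_l\|$. Let $\Psi$ be the set of these functionals.
3. Set $b=\lceil64\kappa n/t^2\rceil$, and let $R$ be the smallest odd integer at least $8\log(10M^2)$.
4. If $F$ is symmetric, query $bR$ independent points from the common design of Lemma 1. Otherwise, query $bR$ independent points from the design of each $\psi\in\Psi$.
5. For each $\psi\in\Psi$, average (1) within $R$ groups of size $b$. Let $T_\psi$ be the median of the group averages.
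6. Return the $s_j$ that minimizes $\max_{\psi\in\Psi}|T_\psi-\psi(s_j)|$.

All queries are determined before any label is seen.

## 4 Theoretical Properties

### 4.1 Results for Scalar Targets

**Theorem 1 (Scalar targets).** *If $F$ is convex, $S$ is real-valued, and $N_{\rm ad}(\varepsilon)\le n$, then*
$$N_{\rm non}(3\varepsilon)\le\lceil160\kappa n\rceil.$$

The estimator is the plain average of (1). Thus, at a fixed noise level, residual correction with independent importance sampling is within constant factors of every adaptive procedure. Theorem 4 shows that the factor $\kappa$ is necessary.

### 4.2 Results for General Targets

For $A\subset\mathbb R^{\mathcal X}$, define the *information capacity* $\Gamma_n(A)$ as the supremum of the mutual information between $f$ and the seed and labels. The supremum is over finitely supported priors on $A$ and adaptive learners with budget $n$. Let
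$$F_t:=f_0+(F-f_0)/t\subset F.$$

**Theorem 2 (General targets).** *Suppose $N_{\rm ad}(\varepsilon)\le n$ and $t\ge1$. Algorithm 1 has accuracy $12t\varepsilon$. Its budget is at most*
$$C\kappa\,(1+n/t^2)\{1+\Gamma_n(F_t)\}\qquad\text{if $F$ is symmetric},$$
$$\kappa\,(1+n/t^2)\exp\big[C\{1+\Gamma_n(F_t)\}\big]\qquad\text{for every convex $F$}.$$

These bounds hold for every linear target and every norm. To evaluate them, let $\mathcal N(\delta)$ be the covering number of $F$ in the supremum norm. For a kernel ball, let
$$\gamma_n:=\max_{x_1,\dots,x_n}\tfrac12\log\det(I+\sigma^{-2}K),\qquad K_{ij}=\langle\phi(x_i),\phi(x_j)\rangle,$$
be the maximal information gain of Srinivas et al. (2010). The next lemma applies the arguments of Yang and Barron (1999) and Seeger, Kakade and Foster (2008) to adaptive designs.

**Lemma 2 (Capacity bounds).**

1. *For every convex $F$, we have $\Gamma_n(F_t)\le n/(2\sigma^2t^2)$.*
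2. *For every $\delta>0$, we have $\Gamma_n(F)\le\log\mathcal N(\delta)+n\delta^2/(2\sigma^2)$.*
3. *If $F$ is a kernel ball, then $\Gamma_n(\rho F)\le\rho\sqrt n/\sigma$ for every $\rho>0$, and $\Gamma_n(F)\le\frac12+\gamma_n$.*

**Corollary 1 (Explicit upper bounds).** *Suppose $N_{\rm ad}(\varepsilon)\le n$, let $t\ge1$, and put $u=1+n/t^2$. Then*
$$N_{\rm non}(12t\varepsilon)\le
\begin{cases}
C_\sigma u^{3/2}&\text{for kernel balls},\\
C_\sigma u^{2}&\text{for symmetric classes},\\
\exp(C_\sigma u)&\text{for convex classes}.
\end{cases}$$
*For kernel balls, we also have $N_{\rm non}(12\varepsilon)\le C_\sigma n(1+\gamma_n)$. For symmetric classes with $\log\mathcal N(\delta)\le A\delta^{-q}$ for all $\delta>0$, we have $N_{\rm non}(12\varepsilon)\le C_{\sigma,A}\,n^{1+q/(q+2)}$.*

For example, the Gaussian kernel on a fixed bounded subset of $\mathbb R^d$ has $\gamma_n=O(\log^{d+1}n)$ (Srinivas et al., 2010). On its unit ball, adaptivity saves at most a polylogarithmic factor for every linear target in every norm.

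When both the class and the target norm are Euclidean, the capacity factor can be removed.

**Theorem 3 (Kernel balls with Euclidean targets).** *If $F$ is a kernel ball, $S$ takes values in a Euclidean space, and $N_{\rm ad}(\varepsilon)\le n$, then $N_{\rm non}(25\varepsilon)\le\lceil\kappa n\rceil$.*

## 5 Extremal Problems

### 5.1 Dependence on the Noise Level

**Theorem 4 (Sharpness for scalar targets).** *Let $0<\sigma\le1$ and $t\ge1$. For every $n\ge n_0(\sigma,t)$, there are a symmetric class, a scalar target, and $\varepsilon>0$ such that*
$$N_{\rm ad}(\varepsilon)\le n,\qquad N_{\rm non}(t\varepsilon)\ge\frac{c\,n}{t^2\sigma^2}.$$

The target is a mean, and the pool contains many candidate control variates. An adaptive learner first finds one that reduces the residual variance to the noise level. A fixed design must divide its budget among the candidates.

### 5.2 Polynomial Gaps

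Let $\mathcal X=[k]\times[k]$, where $[k]=\{1,\dots,k\}$, and regard each row as a group. For $a>0$, define
$$F^{\rm row}=\Big\{f:\sum_i\max_j|f(i,j)|\le a\Big\}\ \subset\ F^{\rm ball}=\big\{f:\|f\|_2\le a\sqrt k\big\}.$$
The worst-group mean absolute error is measured by the norm
$$\|f\|_\diamond=\max_i\frac1k\sum_j|f(i,j)|.$$

**Theorem 5 (Sharpness for symmetric classes).** *Let $t\ge1$, $k\ge12$, and $0<a\le\min\{1,\sigma\}$. Let $S$ be the identity, and consider either*

1. *the class $F^{\rm row}$ with the Euclidean norm and $\varepsilon=a\sqrt k/(2t)$, or*
2. *the class $F^{\rm ball}$ with the norm $\|\cdot\|_\diamond$ and $\varepsilon=a/(4t)$, assuming $a\sqrt k\le1$.*

*Then*
$$N_{\rm ad}(\varepsilon)\le C_t\frac{k\sigma^2}{a^2},\qquad N_{\rm non}(t\varepsilon)\ge\frac{k^2\sigma^2}{10a^2}.$$

Heinrich (2023) used the pair $(F^{\rm row},\|\cdot\|_\diamond)$ to separate adaptive from non-adaptive methods with exact values, up to logarithmic factors. We extend the adaptive guarantee to noisy labels and to the enclosing Euclidean ball. Sequential tests, as in Malloy and Nowak (2014), remove the logarithms.

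At the adaptive budget of Theorem 5, Lemma 2 bounds the capacity of both classes by $C_tk$. The linear dependence on capacity in Theorem 2 is therefore sharp.

### 5.3 Exponential Gaps and the Full Classification

**Theorem 6 (Sharpness for convex classes).** *For all integers $s\ge1$ and $m\ge2$, there are a convex class and a target in $\mathbb R^m$ with the following properties. An adaptive learner with budget at most $C_\sigma s^2\log m$ achieves accuracy $3/s$ in $\ell_\infty$, and one with the same budget achieves accuracy $\sqrt{12/s}$ in $\ell_2$. In either norm, $N_{\rm non}(1/2)\ge0.8\,m/s$.*

**Corollary 2 (Adaptivity gaps).** *Fix $\sigma>0$ and $t\ge25$. As $n\to\infty$, the gap $G_t(n)$ has the orders in Table 1. For fixed $q\ge1$, the gap over symmetric classes satisfying $\log\mathcal N(\delta)\le3\delta^{-q}$ for all $\delta>0$ is $\Theta(n^{1+q/(q+2)})$.*

The last result compares errors at the same budget. We exclude the trivial case in which $S$ is constant on $F$.

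**Theorem 7 (Equal budgets).** *Fix $\sigma>0$ and allow arbitrary target norms. For all sufficiently large $n$,*
$$c_\sigma\frac{n^{1/4}}{\sqrt{\log n}}\le\sup_{\text{symmetric}}\frac{e_{\rm non}(n)}{e_{\rm ad}(n)}\le C_\sigma n^{1/4},$$
$$c_\sigma\sqrt{\frac n{\log n}}\le\sup_{\text{convex}}\frac{e_{\rm non}(n)}{e_{\rm ad}(n)}\le C_\sigma\sqrt{\frac n{\log n}}.$$

## 6 Conclusion

We have determined how many noisy labels adaptivity can save for linear targets on convex classes. Convexity alone limits the saving for scalar targets to a factor set by the noise level. For general targets, symmetry makes the gap at most quadratic, and Hilbert structure lowers the exponent to $3/2$. Without symmetry the gap can be exponential.

Some questions remain. At equal budgets, Corollary 1 bounds the error ratio for kernel balls by $O(n^{1/6})$, and we do not know the sharp exponent. We also do not know the sharp equal-budget exponent for Euclidean targets on symmetric or convex classes. Finally, Algorithm 1 enumerates a packing of the target set, and efficient implementations for structured classes would be useful.

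## Appendix A: Theoretical Proofs

### A.1 Proofs of the Upper Bounds

**Conventions.** Fix a learner with budget $n$. Its law $\mathbb P_g$ is defined for every $g\in\mathbb R^{\mathcal X}$, including functions outside $F$. Let $\xi_g(x)$ be the expected fraction of its queries placed at $x$ under $\mathbb P_g$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_g\|\mathbb P_f)=\frac{n}{2\sigma^2}\|f-g\|_{\xi_g}^2.\tag{2}$$
We also use the following form of Fano's inequality, obtained by data processing. If an event has $P$-probability at least $0.9$ and $Q$-probability at most $\beta\le1$, then
$$\mathrm{KL}(P\|Q)\ge0.9\log(1/\beta)-\log2.\tag{3}$$

**Proof of Lemma 1.** Take an adaptive learner with budget $n$ and accuracy $\varepsilon$. Put $r=\sigma/\sqrt n$ and $\lambda=2\varepsilon/r$.

Let $f,g\in F$ and $D=\|f-g\|_{\xi_g}$. If $D\le r$, then (2) and Pinsker's inequality give $\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le1/2$. This forces $\|Sf-Sg\|\le2\varepsilon$, since otherwise the two success events are disjoint and the total variation distance is at least $0.8$. If $D>r$, apply the same conclusion to $g+(r/D)(f-g)\in F$. In both cases,
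$$\|Sf-Sg\|\le2\varepsilon+\lambda\|f-g\|_{\xi_g}.\tag{4}$$

*Symmetric classes.* Let $\xi=\xi_{f_0}$. By (4),
$$\max_{h\in F-f_0}\ \min_{\|w\|_\xi\le\lambda}\big\{\psi(Sh)-\mathbb E_\xi[wh]\big\}\le2\varepsilon,$$
where $w$ ranges over functions on the support of $\xi$. Both sets are compact and convex, and the expression is affine in each argument. The minimax theorem gives one $w=w_\psi$ for which the bound holds for all $h\in F-f_0$. Replacing $h$ by $-h$ yields
$$\|w_\psi\|_\xi\le\lambda,\qquad\big|\psi(Sf)-\psi(Sf_0)-\mathbb E_\xi[w_\psi(f-f_0)]\big|\le2\varepsilon\quad\text{for all }f\in F.\tag{5}$$

*Convex classes.* Inequality (4) gives $\psi(Sh)\le2\varepsilon+\lambda\|h\|_\infty$ on the symmetric convex set $F-F$. The same minimax argument gives $v\in\mathbb R^{\mathcal X}$ with $\|v\|_1\le\lambda$ and
$$|\psi(Sh)-\langle v,h\rangle|\le2\varepsilon\qquad\text{for all }h\in F-F.$$
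Set $\xi=|v|/\|v\|_1$ and $w_\psi=\|v\|_1\operatorname{sign}(v)$. If $v=0$, take any $\xi$ and $w_\psi=0$. Then (5) holds again.

In either case, (5) is the claimed bias bound. Since $|f-f_0|\le2$,
$$\operatorname{Var}_f(Z_\psi)\le\lambda^2(4+\sigma^2)\le16\kappa n\varepsilon^2.\qquad\blacksquare$$

**Proof of Theorem 1.** Take $\psi$ to be the identity on $\mathbb R$, and average $\lceil160\kappa n\rceil$ independent copies of (1). The bias is at most $2\varepsilon$ and the variance is at most $\varepsilon^2/10$. Chebyshev's inequality gives the claim. $\blacksquare$

**Proof of Theorem 2.** *Accuracy.* Maximality in Step 1 gives an index $j^*$ with $\|s_{j^*}-Sf\|\le2t\varepsilon$. This settles the case $M=1$.

Otherwise, each group average has variance at most $t^2\varepsilon^2/4$. It is therefore within $t\varepsilon$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be that close with probability at most $e^{-R/8}$. A union bound over at most $M^2$ functionals shows that, with probability at least $0.9$,
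$$|T_\psi-\psi(Sf)|\le3t\varepsilon\qquad\text{for all }\psi\in\Psi.$$
On this event, the objective in Step 6 is at most $5t\varepsilon$ at $s_{j^*}$, and hence also at the returned point $\hat s$. If the two points differ, the functional chosen for that pair gives $\|\hat s-s_{j^*}\|\le10t\varepsilon$. Thus $\|\hat s-Sf\|\le12t\varepsilon$.

*Budget.* Write $s_j=Sf_j$ and $f_j'=f_0+(f_j-f_0)/t\in F_t$. The points $Sf_j'$ are more than $2\varepsilon$ apart. If $J$ is uniform on $[M]$ and the true function is $f_J'$, the adaptive learner therefore identifies $J$ with probability at least $0.9$. Apply (3) to the joint law of $J$ and the observations, and to the product of its marginals. This gives
$$0.9\log M-\log2\le\Gamma_n(F_t).$$
The budget is at most $bR$ in the symmetric case and $M^2bR$ in general. Both claims follow. $\blacksquare$

**Proof of Lemma 2.** For any reference law $Q$, the mutual information is at most $\sup_f\mathrm{KL}(\mathbb P_f\|Q)$.

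For part 1, take $Q=\mathbb P_g$ with $g=(1-1/t)f_0$. Every element of $F_t$ is within $1/t$ of $g$ in the supremum norm, so (2) applies.

For part 2, let $Q$ be the uniform mixture of $\mathbb P_g$ over a minimal $\delta$-cover. For each $g$ in the cover, $Q\ge\mathbb P_g/\mathcal N(\delta)$, and hence
$$\mathrm{KL}(\mathbb P_f\|Q)\le\log\mathcal N(\delta)+\mathrm{KL}(\mathbb P_f\|\mathbb P_g).$$
Choose $g$ nearest to $f$ and apply (2).

For part 3, let $Q$ be the mixture over $\theta\sim N(0,\tau^2I)$. Fix the seed and the label vector $y$. They determine the queried points, their feature matrix $\Phi$, and $K=\Phi\Phi^\top$. The likelihood of $\theta$ is the $N(\Phi\theta,\sigma^2I)$ density at $y$. Integrating it over the Gaussian prior gives
$$\log\frac{d\mathbb P_\theta}{dQ}
=-\frac{\|y-\Phi\theta\|_2^2}{2\sigma^2}
+\min_{\theta'}\Big\{\frac{\|y-\Phi\theta'\|_2^2}{2\sigma^2}+\frac{\|\theta'\|_2^2}{2\tau^2}\Big\}
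+\frac12\log\det\Big(I+\frac{\tau^2}{\sigma^2}K\Big).$$
For $\|\theta\|_2\le\rho$, the choice $\theta'=\theta$ bounds the first two terms together by $\rho^2/(2\tau^2)$. Taking $\rho=\tau=1$ gives $\frac12+\gamma_n$. In general, $\operatorname{tr}K\le n$ bounds the last term by $n\tau^2/(2\sigma^2)$. Taking $\tau^2=\rho\sigma/\sqrt n$ gives $\rho\sqrt n/\sigma$. $\blacksquare$

**Proof of Corollary 1.** Insert Lemma 2 into Theorem 2. For a kernel ball, $F_t=F/t$. For the entropy bound, take $t=1$ and $\delta=n^{-1/(q+2)}$. $\blacksquare$

**Proof of Theorem 3.** Write $T\theta=S\langle\theta,\phi(\cdot)\rangle$. Let $\xi$ be a design with full support, and let $v$ map $\mathcal X$ into the target space. For a positive semidefinite matrix $\Lambda$ with $\operatorname{tr}\Lambda\le1$, define
$$B_v=T-\sum_xv(x)\phi(x)^\top,\qquad
J(\Lambda;\xi,v)=\operatorname{tr}(B_v\Lambda B_v^\top)+\frac{\sigma^2}{n}\sum_x\frac{\|v(x)\|^2}{\xi(x)}.$$

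*Step 1: for each $\Lambda$, some pair $(\xi,v)$ has $J\le50\varepsilon^2$.* Run the adaptive learner with $\theta\sim N(0,\Lambda/10)$. Markov's inequality gives $\|\theta\|_2\le1$ with probability at least $0.9$. The learner's error is therefore at most $\varepsilon$ with probability at least $0.81$. Hence there is a realization of the observations whose posterior gives mass at least $0.8$ to $\{\|T\theta-\hat s\|\le\varepsilon\}$.

Let $x_1,\dots,x_n$ be the queries in this realization. The likelihood equals that of the fixed design $x_1,\dots,x_n$, so the posterior is Gaussian with the covariance of that fixed design. Under this posterior, let $X=\|T\theta-\mathbb E T\theta\|^2$ and $V=\mathbb EX$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson's inequality). Thus $\mathbb P(X>\varepsilon^2)\le0.2$. Since $\mathbb EX^2\le3V^2$, the Paley–Zygmund inequality gives $\mathbb P(X>V/5)\ge16/75>0.2$ whenever $V>0$. Therefore $V\le5\varepsilon^2$.

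For the fixed design, the posterior mean of $T\theta$ has the form $\sum_ia_iy_i$, and its Bayes risk is $V$. With $v(x)=\sum_{i:x_i=x}a_i$, this means
$$V=\tfrac1{10}\operatorname{tr}(B_v\Lambda B_v^\top)+\sigma^2\sum_i\|a_i\|^2.$$
Let $\xi$ be the average of the uniform distribution and the empirical distribution of the $x_i$. By Cauchy–Schwarz,
$$\frac1n\sum_x\frac{\|v(x)\|^2}{\xi(x)}\le2\sum_i\|a_i\|^2.$$
Hence $J\le10V\le50\varepsilon^2$.

*Step 2: one pair works for all $\Lambda$.* The function $J$ is continuous and jointly convex in $(\xi,v)$. It is affine in $\Lambda$, which ranges over a compact convex set. Sion's minimax theorem therefore gives a pair with $\sup_\Lambda J\le60\varepsilon^2$.

Draw $N=\lceil\kappa n\rceil$ independent points from $\xi$, and average $v(x)y/\xi(x)$. For $\|\theta\|_2\le1$, the mean squared error is at most
$$\|B_v\theta\|^2+\frac{1+\sigma^2}{N}\sum_x\frac{\|v(x)\|^2}{\xi(x)}\le J(\theta\theta^\top;\xi,v)\le60\varepsilon^2.$$
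Markov's inequality completes the proof, since $60/25^2<0.1$. $\blacksquare$

### A.2 Proofs of the Lower Bounds

**Proof of Theorem 4.** Put $k=\lceil\sigma^{-2}\rceil$, $m=k^2$, and $\varepsilon^2=500\sigma^2/n$. Let $L$ be a large integer, chosen below.

The pool contains *main points* $z\in[L]^m$ and *proxy points* $(H,z)$, where $H\subset[m]$ and $|H|\le k$. The class consists of the functions
$$f(z)=\mu+\sum_{i=1}^mg_i(z_i),\qquad f(H,z)=\sum_{i\in H}g_i(z_i),$$
where $|\mu|\le1/2$, each $g_i:[L]\to\mathbb R$ has average zero, and $\sum_i\|g_i\|_\infty\le1/2$. This class is compact, convex, symmetric, and bounded by one. The target is the average of $f$ over main points, which equals $\mu$.

*Adaptive learner.* Let $v_i$ be the average of $g_i^2$. A label $y$ at $(\{i\},z)$ with uniform $z$ satisfies $\mathbb E(y^2-\sigma^2)=v_i$. Its fourth moment is bounded by an absolute constant. Hence a number of labels depending only on $\sigma$ estimates every $v_i$ within $\sigma^2/m$, with probability at least $0.95$. For $n\ge n_0$, this number is at most $n/2$.

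Let $H$ contain the $k$ indices with the largest estimates. Let $H^*$ contain the $k$ indices with the largest $\|g_i\|_\infty$. Outside $H^*$ we have $\|g_i\|_\infty\le1/(2k)$. On the preceding event,
$$\sum_{i\notin H}v_i\le\sum_{i\notin H^*}v_i+2\sigma^2\le\frac1{4k}+2\sigma^2\le3\sigma^2.$$
For uniform $z$, the difference between the labels at $z$ and $(H,z)$ has mean $\mu$. Since the coordinates of $z$ are independent, its variance is at most $5\sigma^2$. Average $\lfloor n/4\rfloor\ge n/5$ independent differences. By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $0.05$. Thus $N_{\rm ad}(\varepsilon)\le n$.

*Non-adaptive learner.* Put $\delta=3t\varepsilon$, which is at most $1/2$ for $n\ge n_0$. It suffices to show that accuracy $t\varepsilon$ requires $N\ge c/\delta^2$ labels. We may assume $N\le\delta^{-2}$.

Draw $I$ uniformly from $[m]$. Draw $u_1,\dots,u_L$ independently from the density $p(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$, and let $\bar u$ be their average. Set $g_I(l)=u_l-\bar u$ and all other $g_i$ to zero. The choices $\mu=0$ and $\mu=\delta$ define two priors on the class. A learner with accuracy $t\varepsilon$ makes the two resulting laws of the observations at least $0.8$ apart in total variation.

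Replacing $u_l-\bar u$ by $u_l$ changes the mean of each label by at most $|\bar u|$. By (2) and Pinsker's inequality, this changes each law by at most $\sqrt N\,\mathbb E|\bar u|/(2\sigma)$ in total variation. Choose $L$, depending on $\delta$ and $\sigma$, so that this is at most $0.1$. The modified laws $P_0$ and $P_\delta$ are then at least $0.6$ apart.

Let $P'$ be the law obtained with $\mu=0$ and $g_I(l)=u_l+\delta$. Given the seed and $I$, the labels involve at most $N$ of the variables $u_l$. Moreover,
$$\int\big(\sqrt{p(u)}-\sqrt{p(u-\delta)}\big)^2du\le\delta^2\int\{(\sqrt p)'\}^2=4\pi^2\delta^2.$$
Squared Hellinger distance is subadditive over products, so $\mathrm{TV}(P_0,P')\le2\pi\delta\sqrt N$.

Given the seed, $I$, and $u$, the label means under $P'$ and $P_\delta$ differ only at proxy points with $I\in H$. There they differ by $\delta$. The number $N_I$ of such queries satisfies $\mathbb EN_I\le Nk/m\le N\sigma^2$. Therefore
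$$\mathrm{TV}(P',P_\delta)\le\frac{\delta\,\mathbb E\sqrt{N_I}}{2\sigma}\le\frac{\delta\sqrt N}2.$$
Combining these bounds gives $0.6\le(2\pi+\frac12)\delta\sqrt N$, as required. $\blacksquare$

**Proof of Theorem 5.** *Adaptive learner.* Fix $\eta\in(0,1)$. We first obtain $\|\hat f-f\|_\diamond\le\eta a$ on all of $F^{\rm ball}$, with probability at least $0.9$ and budget $C_\eta k\sigma^2/a^2$. This step does not use the condition $a\sqrt k\le1$.

A *reading of precision* $\tau\le1$ at $(i,j)$ is the average of $\lceil\sigma^2/(a\tau)^2\rceil$ labels there, divided by $a$. It equals $f(i,j)/a$ plus centered Gaussian noise of standard deviation at most $\tau$. Since $a\le\sigma$, it costs at most $2\sigma^2/(a\tau)^2$ labels. Define
$$\mu_i=\frac1{ka}\sum_j|f(i,j)|,\qquad\rho_i^2=\frac1{ka^2}\sum_jf(i,j)^2,\qquad p=\frac{\eta^2}8,\qquad\tau^2=\frac{\eta^4}{128}.$$
Call row $i$ *heavy* if $\mu_i\ge\eta$, and *light* if $\rho_i\le\tau$. We have $\mu_i\le\rho_i$ and $\sum_i\rho_i^2\le1$. Hence at most $\eta^{-2}$ rows are heavy, and at most $\tau^{-2}$ rows are not light.

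A *test* of a row takes a reading of precision $\tau$ at a uniformly random column. It returns $Y=1$ if the reading has absolute value at least $\eta/2$, and $Y=0$ otherwise.

In a heavy row, Cauchy–Schwarz and $\rho_i\le1$ show that a fraction at least $\eta^2/4$ of the entries satisfy $|f(i,j)|\ge\eta a/2$. The noise has the same sign as such an entry with probability $1/2$, so $\mathbb EY\ge p$. In a light row, Markov's inequality gives $\mathbb EY\le8\tau^2/\eta^2=p/2$.

Put $h=\log(30/\eta^2)/(2p)$. Test each row repeatedly, and discard it once the running sum of $Y-3p/4$ is at most $-h$. Retain the row if it has not been discarded after $k$ tests.

For a heavy row, Hoeffding's lemma gives
$$\mathbb E\exp\{-2p(Y-3p/4)\}\le\exp(-p^2/2+p^2/2)=1.$$
By the maximal inequality for nonnegative supermartingales, the row is discarded with probability at most $e^{-2ph}$. Thus all heavy rows are retained except with probability $1/30$.

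For a light row, the increments have mean at most $-p/4$, and the stopped sum is at least $-h-1$. Wald's identity bounds the expected number of tests by $4(h+1)/p$. The expected total number of tests is therefore at most $Dk$, where
$$D=\tau^{-2}+4(h+1)/p.$$
Abort if the total would exceed $30Dk$, which has probability at most $1/30$. Otherwise at most $30D$ rows are retained, because each used $k$ tests.

Take a fresh reading of precision $\eta/(900D)$ at every entry of every retained row. Output $a$ times these readings, and zero in the other rows. The sum of the mean absolute errors of the retained rows has conditional expectation at most $\eta a/30$. It exceeds $\eta a$ with probability at most $1/30$. Each discarded row that is not heavy has mean absolute error below $\eta a$. The three failure probabilities sum to at most $0.1$, and the budget is as claimed.

For part 2, take $\eta=1/(4t)$. For part 1, take $\eta=1/(16t^2)$, and return a point $\tilde f\in F^{\rm row}$ nearest to $\hat f$ in $\|\cdot\|_\diamond$. On the success event, $\Delta=\tilde f-f$ satisfies $\|\Delta\|_\diamond\le2\eta a$. Hence
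$$\|\Delta\|_2^2\le k\|\Delta\|_\diamond\sum_i\max_j|\Delta(i,j)|\le4\eta a^2k=\varepsilon^2.$$

*Non-adaptive learner.* Choose a row uniformly at random. Fill it with independent uniform signs times $a$, and set the other rows to zero. This function lies in both classes. In either part, an error of at most $t\varepsilon$ requires the correct sign on at least $3k/4$ entries of the chosen row.

Let $P$ be the joint law of this function and the observations of a non-adaptive learner with budget $N$. Let $Q$ draw the function in the same way, but generate the labels from the zero function. Each query falls in the chosen row with probability $1/k$, so
$$\mathrm{KL}(P\|Q)=\frac{Na^2}{2k\sigma^2}.$$
Under $Q$, the output is independent of the signs. Hoeffding's inequality bounds its success probability by $e^{-k/8}$. For $k\ge12$, inequality (3) gives
$$\frac{Na^2}{2k\sigma^2}\ge\frac{0.9k}8-\log2\ge\frac k{20}.\qquad\blacksquare$$

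The remaining constructions use the following elementary estimate.

**Lemma A.1 (Random signed sums).** *Let $v\in\mathbb R^d$ satisfy $\|v\|_1\le1$, and let $0<\eta,\beta\le1$. Suppose that $\langle z,v\rangle$ can be queried, with noise, for every $z\in\{\pm1\}^d$. Then $C_\sigma\eta^{-2}\log(2d/\beta)$ labels give an estimate $\hat v$ with $\|\hat v-v\|_\infty\le\eta$, with probability at least $1-\beta$.*

*Proof.* Average $yz$ over $T$ independent uniform sign vectors $z$. For each coordinate,
$$yz_i-v_i=\sum_{l\ne i}z_iz_lv_l+\sigma\zeta z_i$$
is centered and sub-Gaussian with variance proxy $1+\sigma^2$. The failure probability is therefore at most $2d\exp[-T\eta^2/\{2(1+\sigma^2)\}]$. $\blacksquare$

**Proof of Theorem 6.** The parameters are a probability vector $p\in\mathbb R^m$ and a vector $\theta$ with $|\theta_i|\le p_i$ for all $i$. The pool has two disjoint parts. The first consists of all $z\in\{\pm1\}^m$, with values $\langle z,p\rangle$. The second consists of all $u\in\{0,\pm1\}^m$ with at most $s$ nonzero entries, with values $\langle u,\theta\rangle$. The class is compact, convex, and bounded by one. The target $\theta$ is the restriction of the function to the coordinate vectors in the second part.

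Use Lemma A.1 to estimate $p$ within $1/s$, with failure probability $0.05$. Let $J=\{i:\hat p_i\ge2/s\}$. On the success event, $|J|\le s$ and $|\theta_i|\le3/s$ outside $J$. Abort if $|J|>s$. Otherwise, apply the lemma again to estimate $\theta_J$ within $1/s$, with failure probability $0.05$, and output zero outside $J$. This gives accuracy $3/s$ in $\ell_\infty$ within the stated budget.

A point of the unit $\ell_1$ ball nearest to this estimate in $\ell_\infty$ has $\ell_\infty$ error at most $6/s$ and $\ell_1$ error at most $2$. Its $\ell_2$ error is at most $\sqrt{12/s}$.

For the lower bound, take $p=e_I$ and $\theta=\pm e_I$, with $I$ and the sign uniform. A non-adaptive design of size $N$ involves at most $Ns$ coordinates of $\theta$. If $I$ is not among them, the observations are independent of the sign. The error then exceeds $1/2$ with probability at least $1/2$. Thus $(1-Ns/m)/2\le0.1$, which gives $N\ge0.8\,m/s$. $\blacksquare$

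**Proof of Corollary 2.** The upper bounds follow from Theorems 1 and 3 and Corollary 1. We verify the lower bounds for large $n$, allowing constants to depend on $\sigma$, $t$, and $q$.

*Order $n$.* Take a one-point pool, $F=[-1,1]$, and the identity target. This is a kernel ball. The sample mean has accuracy $\varepsilon=2\sigma/\sqrt n$. Distinguishing $0$ from $3t\varepsilon$ requires $\Omega(n)$ labels by (2) and Pinsker's inequality.

*Order $n^{3/2}$.* In part 2 of Theorem 5, take $a=k^{-1/2}$ and $k=\lfloor c\sqrt n\rfloor$ with $c$ small. Then $F^{\rm ball}$ is the kernel ball whose features are the coordinate vectors. The adaptive budget is at most $n$, and the non-adaptive budget is $\Omega(k^3)$.

*Order $n^2$.* In part 1 of Theorem 5, take $a=\min\{1,\sigma\}$ and $k=\lfloor cn\rfloor$.

*Exponential order.* In Theorem 6, take $s=\lceil48t^2\rceil$, $m=\lfloor e^{cn}\rfloor$, and the $\ell_2$ norm.

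*Entropy classes.* In part 1 of Theorem 5, take $a=k^{-1/q}$ and $k=\lfloor cn^{q/(q+2)}\rfloor$. The adaptive budget is at most $n$, and the non-adaptive budget is $\Omega(kn)$. It remains to check the entropy of $F^{\rm row}$.

For $\delta\ge a$, one point covers the class. Otherwise put $r=a/\delta>1$, and round every entry toward zero to a multiple of $\delta$. In units of $\delta$, the row maxima of the absolute values are nonnegative integers $m_i$ with sum at most $r$. There are at most $2^{r+k}$ such sequences. Each allows at most $\prod_i(2m_i+1)^k\le3^{rk}$ matrices. Since $q\ge1$,
$$\log\mathcal N(\delta)\le3rk\le3kr^q=3\delta^{-q}.\qquad\blacksquare$$

**Proof of Theorem 7.** All constants in this proof may depend on $\sigma$.

*Upper bounds.* Let $\varepsilon>e_{\rm ad}(n)$. Apply Corollary 1 with $t=C_1n^{1/4}$ for symmetric classes and $t=C_1\sqrt{n/\log n}$ for convex classes. For sufficiently large $C_1$ and $n$, the resulting non-adaptive budget is at most $n$. Hence $e_{\rm non}(n)\le12t\varepsilon$. Let $\varepsilon$ decrease to $e_{\rm ad}(n)$.

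*Lower bound for convex classes.* Apply Theorem 6 in $\ell_\infty$ with $s=\lfloor c\sqrt{n/\log n}\rfloor$ and $m=2ns$. For small $c$, it gives $e_{\rm ad}(n)\le3/s$ and $e_{\rm non}(n)\ge1/2$.

*Lower bound for symmetric classes.* For constants $C_1$ and $c_1$ chosen below, set
$$B=\Big\lceil\frac{\sqrt n}{\log n}\Big\rceil,\qquad s=\Big\lfloor\frac{c_1n^{1/4}}{\sqrt{\log n}}\Big\rfloor,\qquad m=Bs\,2^{\lceil C_1\sqrt n\log n\rceil}.$$
The pool consists of all $u\in\{0,\pm1\}^m$ with at most $m/B$ nonzero entries. The functions are $u\mapsto\langle u,\theta\rangle$ with $\|\theta\|_1\le1$. The target is $\theta$, measured in $\ell_\infty$.

Take $\theta=e_I$ with $I$ uniform. An error of at most $1/3$ identifies $I$. For a non-adaptive design of size $N$, the average divergence from the law at $\theta=0$ is at most $N/(2\sigma^2B)$. By (3),
$$N_{\rm non}(1/3)\ge2\sigma^2B(0.9\log m-\log2).$$
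Choose $C_1$ so that the right side exceeds $n$ whenever $s\ge1$ and $n$ is large. Then $e_{\rm non}(n)\ge1/3$.

For the adaptive learner, partition the coordinates into $Bs$ equal cells, arranged in $B$ groups of $s$ cells. Any union of at most $s$ cells is an admissible query support. Repeat the following $\lceil\log_2(30s)\rceil$ times.

1. Draw a uniform $z\in\{\pm1\}^m$, and define $v_A=\sum_{i\in A}z_i\theta_i$ for each cell $A$.
2. Apply Lemma A.1 within each group to estimate every $v_A$ within $1/s$.
3. Mark the cells with $|\hat v_A|\ge2/s$.

With $O(Bs^2\log^2n)$ labels in total, all these estimates are accurate except with probability $1/30$. On that event, each marked cell has $\ell_1$ mass at least $1/s$, so at most $s$ cells are marked. The learner aborts if more are marked.

A cell containing a coordinate of magnitude at least $3/s$ has $|v_A|\ge3/s$ with probability at least $1/2$ in each repetition. There are at most $s$ such cells. All of them are therefore marked, except with an additional probability of $1/30$.

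Finally, apply Lemma A.1 to the coordinates in the marked cells, with accuracy $1/s$ and failure probability $1/30$. Output zero elsewhere. This achieves accuracy $3/s$ with budget
$$O\{s^2(B\log^2n+\log m)\}=O\{c_1^2(1+C_1)n\}.$$
For small $c_1$, this is at most $n$. Hence $e_{\rm non}(n)/e_{\rm ad}(n)\ge s/9$, which proves the claim. $\blacksquare$
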